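# Which possible causal effects can observational data refute?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal effects; Latent confounders; Partial ancestral graph; Covariate adjustment; Inequality constraints

## Abstract

With latent confounders, conditional independences determine the causal structure only up to a partial ancestral graph (PAG). The effect of $X$ on $Y$ is then reported as a set of possible effects, one for each adjustment that is valid in some DAG consistent with the PAG. This set can be exponentially large even when only one mark at $X$ is undetermined. We ask which of its members remain possible when the DAG must also generate the observed distribution. For every maximal ancestral graph, we give a necessary and sufficient graphical condition under which data can rule out adjustment. For every PAG, we show that the possible effects which no distribution can refute are no more numerous than the local structures at $X$. For PAGs without bi-directed edges, we determine these effects exactly, and we show that an open dense set of distributions refutes all the others at once.

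## 1. Introduction

Estimating a causal effect from observational data requires a causal graph, which is seldom known. Conditional independences narrow the graph down to a Markov equivalence class, and Maathuis et al. [2] proposed to report all the effects that occur in this class. Without latent variables, the resulting set is *local*, since each orientation of the edges at $X$ gives one effect. It is also *exact*, since every DAG in the class generates the observed distribution.

With latent variables, the class consists of maximal ancestral graphs (MAGs) and is described by a PAG. Malinsky and Spirtes [3] obtained possible effects by enumerating MAGs. Wang, Tao, Qin and Zhou [1] avoided the enumeration, and determined all the effects given by adjustment in at least one DAG consistent with the PAG. They also observed that locality is lost. We ask about exactness. A DAG with latent variables can have the right conditional independences and still be unable to generate the data. Can this eliminate possible effects, and which ones?

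**Example 1.** Let $V_1,\dots,V_{d-2}$, with $d\ge4$, be independent common causes of $X$ and $Y$, and let $X\to Y$. The PAG has edges $V_i\circ\!\!\to X$, $V_i\circ\!\!\to Y$ and $X\circ\!\!-\!\!\circ Y$. Each $V_i$ may be a confounder, which must be adjusted for. It may also be a collider $X\leftrightarrow V_i\leftrightarrow Y$, for which adjustment creates M-bias [4]. Hence there are $2^{d-2}$ possible effects besides the null effect. We will see that a single distribution can refute all of them but one.

We make three contributions.

1. For every MAG, we characterize when data can exclude all the DAGs that it represents and that admit adjustment (Theorem 1).
2. For every PAG, we give a graphical condition under which an effect can be refuted across the whole class (Theorem 2). At most $2^k$ effects are irrefutable, where $k$ is the number of circles at $X$ (Theorem 3).
3. For PAGs without bi-directed edges, we list the irrefutable effects in time $2^k\,\mathrm{poly}(d)$, and show that generically no other effect survives (Theorems 4 and 5).

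Latent variables are known to impose inequality constraints [5,6]. These can be derived for a given graph [7,8], and they have been used to compare graphs with three or four observed vertices [9]. Closest to our work, Evans [10] proved that a discrete latent variable model has no inequality constraints exactly when it is equivalent to a model without latent variables. Refuting an effect requires excluding *every* DAG that supports it, and we show that this can happen even when a DAG without latent variables fits the data. The criteria of [11,12,13] certify adjustment sets from conditional independences, and Bellot [14] bounds effects from a PAG. To our knowledge, refutation of the sets that these criteria leave undecided has not been studied.

## 2. Preliminary

### 2.1. Graphs and distributions

Let $\mathbf V$ be the set of $d$ observed variables. We assume no selection bias. Observed variables take values in $\mathbb N$, which covers finite state spaces. Distances between distributions are in total variation.

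By [15], we may take the latent variables of a DAG $G$ to have no parents. We count the private noise of each vertex among them, and call them *sources*. The DAG *generates* $p$ if $p$ arises from independent sources, with each observed variable a function of its observed parents and its sources. We view $G$ as a mixed graph on $\mathbf V$, with $u\leftrightarrow v$ when $u$ and $v$ share a source.

We write $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ for observed parents, ancestors and descendants. A vertex is its own ancestor and descendant. A set is *ancestral* if it contains its ancestors. A *district* is a connected component of the bi-directed edges. A *collider path* has only colliders in its interior. Every collider walk contains a collider path with the same ends. A path is *uncovered* if its consecutive triples are unshielded.

### 2.2. MAGs and PAGs

We use the standard definitions of MAGs and PAGs; see [1]. Fix a PAG $\mathcal P$. A *MAG of $\mathcal P$* is a member of its equivalence class, and a DAG is *consistent with $\mathcal P$* if it is represented by such a MAG. We identify a MAG with its canonical DAG, which has one shared source for each bi-directed edge.

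An edge $u\to v$ of a MAG is *visible* if some $t$ not adjacent to $v$ has a collider path into $u$ whose interior vertices, if any, are parents of $v$. We call this path a *witness*.

**Fact 1** ([16,17]). Let $\mathbf Q$ be ancestral in a DAG or an ancestral graph, and let $a,b\in\mathbf Q$. Then $\mathbf Q\setminus\{a,b\}$ separates $a$ and $b$ if and only if no collider path joins them inside $\mathbf Q$. They are adjacent in the corresponding MAG if and only if such a path exists for $\mathbf Q=\mathrm{An}(\{a,b\})$. This *inducing path* has an arrowhead at each end where the MAG edge has one.

**Fact 2** ([18]). Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and agree on the collider status of the distinguished vertex of every path that is discriminating in both.

These statuses can be read from any set separating the ends of the triple or path. Hence two MAGs with the same adjacencies are equivalent if each non-adjacent pair has a common separating set.

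**Fact 3** ([19]).

(a) If $u*\!\!\to v\circ\!\!-\!\!*\,w$ is in $\mathcal P$, then $u*\!\!\to w$ is in $\mathcal P$.

(b) Orienting every $\circ\!\!\to$ as $\to$, and the $\circ\!\!-\!\!\circ$ edges as a DAG without unshielded colliders, gives a MAG of $\mathcal P$.

(c) Every possibly directed path has an uncovered possibly directed subsequence with the same ends.

A *local structure* is an assignment of marks at $X$ that occurs in some MAG of $\mathcal P$. It determines $\mathrm{De}(X)$. Local structures can be recognized, and $\mathrm{De}(X)$ computed, in polynomial time; see [20] and [1, Proposition 2 and Lemma 8].

### 2.3. Possible causal effects

For $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$, let
$$\tau_{\mathbf W}(y\mid x)=\sum_{\mathbf w}p(y\mid x,\mathbf w)\,p(\mathbf w).$$
The set $\mathbf W$ is *valid* in $G$ if it blocks all non-directed paths from $X$ to $Y$, and contains no descendant of a vertex other than $X$ on a directed path from $X$ to $Y$. This holds if and only if $\tau_{\mathbf W}$ is the causal effect in every model of $G$ with positive density [21,13].

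When $X\in\mathrm{An}(Y)$, we divide $\mathbf V$ into four ordered *blocks*:
$$\mathbf N=\mathrm{An}(Y)\setminus\mathrm{De}(X),\qquad \{X\},\qquad \mathbf K=(\mathrm{An}(Y)\cap\mathrm{De}(X))\setminus\{X\},\qquad \mathbf R=\mathbf V\setminus\mathrm{An}(Y).$$
For a MAG $\mathcal M$, let $\Delta$ be the district of $X$ in $\mathcal M[\mathrm{An}(Y)]$. Call $\mathcal M$ *adjustable* if $X\in\mathrm{An}(Y)$ and $\Delta\cap\mathbf K=\emptyset$. In that case no vertex of $\mathbf K$ has an edge into $\Delta$.

In this notation, Theorem 1 of [1] says that a MAG with $X\in\mathrm{An}(Y)$ represents a DAG with a valid set exactly when it is adjustable. Its D-SEP set, which is $(\Delta\cup\mathrm{Pa}(\Delta))\setminus\{X\}$, is then valid.

A *possible effect* is a formula $\tau_{\mathbf W}$ such that $\mathbf W$ is valid in some DAG consistent with $\mathcal P$ in which $X\in\mathrm{An}(Y)$. Thus we leave the null effect aside. Such a set $\mathbf W$ does not separate $X$ and $Y$, so $X\in\mathrm{An}(Y)$ in every consistent DAG where it is valid. We identify two formulas that agree on all positive distributions satisfying the independences of $\mathcal P$.

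**Lemma 1.** *Let $G$ be consistent with $\mathcal P$, with $X\in\mathrm{An}(Y)$.*

1. *$G$ has a valid set if and only if $\mathbf N$ is valid, if and only if no bi-directed path joins $X$ to $\mathbf K$ in $G[\mathrm{An}(Y)]$.*
2. *Two sets valid in $G$ give the same possible effect, and are valid in the same DAGs consistent with $\mathcal P$.*
3. *If a set is valid in $G$, then the MAG of $G$ is adjustable and the set is valid in it.*

Hence the possible effects are the effects $\tau_{\mathbf N}$ of the adjustable MAGs of $\mathcal P$.

## 3. Refuting possible causal effects

**Definition 1.** A distribution $p$ *refutes* a possible effect $\tau_{\mathbf W}$ if $p$ is not generated by any DAG consistent with $\mathcal P$ in which $\mathbf W$ is valid. The effect is *refutable* if it is refuted by a distribution that some DAG consistent with $\mathcal P$ generates.

Restricting attention to DAGs consistent with $\mathcal P$ is the faithfulness assumption already made when the PAG is learned.

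### 3.1. A test with four binary variables

**Proposition 1.** *Take the PAG of Example 1 with $d=4$. Let $X,Y,V_1\in\{-1,1\}$, with $V_1$ uniform, and let $V_2\in\{0,1\}$ be non-constant. If a DAG consistent with the PAG generates $p$ and has a valid set omitting $V_1$, then*
$$\big(2p(X=V_1\mid V_2=1)-1\big)_+^2+\big(2p(X=1,\,Y=V_1\mid V_2=0)-1\big)_+^2\le1. \tag{1}$$

Let $Y=V_1$. Let $X=V_1$ when $V_2=1$, and $X=1$ otherwise. The left side of (1) is then 2, so nearby faithful distributions also violate (1). Such data prove that every valid set contains $V_1$.

The reason is that a collider $V_1$ would have to share one source with $X$ and an independent source with $Y$. To agree with $X$ in one context and with $Y$ in the other, it would have to know the context $V_2$.

### 3.2. Refuting adjustment within a MAG

**Definition 2.** An adjustable MAG of $\mathcal P$ is *exposed* if both of the following hold.

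- **(E1)** Some edge $X\to c$ with $c\in\mathbf K$ is invisible.
- **(E2)** There is an edge $r\leftrightarrow s$ with $r\in\mathbf R$ and $s\in\Delta$, whose arrowhead at $s$ is in $\mathcal P$.

**Theorem 1.** *For an adjustable MAG $\mathcal M$, the following are equivalent.*

1. *Every distribution generated by a DAG represented by $\mathcal M$ is also generated by a DAG represented by $\mathcal M$ that has a valid set.*
2. *$\mathcal M$ is not exposed.*

### 3.3. Refuting an effect within a PAG

Many MAGs share an effect, and some may be exposed only because of unnecessary arrowheads. We first remove these.

**Definition 3.** An adjustable MAG of $\mathcal P$ is *normal* if each of its bi-directed edges is either bi-directed in $\mathcal P$, or is an edge $v\circ\!\!\to w$ of $\mathcal P$ with $v$ in a later block than $w$.

Every adjustable MAG can be turned in polynomial time into a normal MAG with the same effect (Lemma 3). One normal MAG suffices to exclude all the DAGs with that effect.

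**Theorem 2.** *The effect of an exposed normal MAG is refutable. The refuting distribution can be taken faithful to $\mathcal P$ and positive on a finite state space.*

**Theorem 3.** *Two normal MAGs of $\mathcal P$ that are not exposed and have the same local structure have the same effect. Hence the number of irrefutable effects is at most the number of local structures, which is at most $2^k$ for $k$ circles at $X$.*

### 3.4. Proof

#### 3.4.1. Proof of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Let $G^\circ$ be $G$ without the edges from $X$ to its children in $\mathbf K$. A set is valid exactly when it avoids $\mathrm{De}(\mathbf K)$ and separates $X$ and $Y$ in $G^\circ$ [22].

(1) The ancestors of $\{X,Y\}$ in $G^\circ$ form the set $\mathrm{An}(Y)$. By moralization, if $\mathbf W$ is valid, then so are $\mathbf W\cap\mathrm{An}(Y)$ and its superset $\mathbf N$.

A path from $X$ to $Y$ that is open given $\mathbf N$ in $G^\circ$ stays in $\mathrm{An}(Y)$, and has only colliders until it meets $\mathbf K$. This initial part is bi-directed. Conversely, a shortest bi-directed path from $X$ to $\mathbf K$ in $\mathrm{An}(Y)$, followed by a directed path to $Y$, is open.

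(2) We follow the idea of Pearl and Paz [23]. By (1), it suffices to compare valid sets $\mathbf Z\subset\mathbf Z'$. Some vertex of $\mathbf Z'\setminus\mathbf Z$ can be deleted without losing validity. If there are vertices of $\mathbf Z'$ that are not ancestors of $\mathbf Z\cup\{X,Y\}$ in $G^\circ$, take a topologically last one. Otherwise take any. So assume $\mathbf Z'=\mathbf Z\cup\{z\}$.

By weak transitivity of d-separation, $z\perp X\mid\mathbf Z$ or $z\perp Y\mid\mathbf Z$ in $G^\circ$. The first statement carries over to $G$, because $\mathrm{An}(\mathbf Z'\cup\{X\})$ avoids $\mathbf K$. The second, together with $X\perp Y\mid\mathbf Z$, gives $z\perp Y\mid\mathbf Z\cup\{X\}$. This carries over to $G$ because $X$ is conditioned on.

Either independence gives $\tau_{\mathbf Z}=\tau_{\mathbf Z'}$. Completeness of the adjustment criterion gives the second claim.

(3) By Fact 1, a bi-directed path of the MAG inside $\mathrm{An}(Y)$ yields one of $G$ inside $\mathrm{An}(Y)$. So the MAG is adjustable, and $\mathbf N$ is valid in both graphs. Apply (2). □

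**Proof of Proposition 1.** By Lemma 1, the MAG contains $X\to Y$ and $X\leftrightarrow V_1\leftrightarrow Y$, and $X,Y$ share no source. Also, $V_1,V_2$ share no source and have no observed parents. Let $\alpha$ and $\beta$ be the sources that $V_1$ shares with $X$ and with $Y$.

Write $X=f(V_2,U_X)$ and $Y=g(X,V_2,U_Y)$, where $U_v$ denotes the sources of $v$. Conditioning on $V_2$ leaves the sources of $V_1$ unchanged in law and independent of the other sources. Hence
$$\mathbb E[V_1f(1,U_X)\mid V_2=1]=\mathbb E[V_1\phi(\alpha)],\qquad \mathbb E[V_1g(1,0,U_Y)\mid V_2=0]=\mathbb E[V_1\psi(\beta)]$$
for some $|\phi|,|\psi|\le1$.

These quantities bound the two brackets in (1) from above. They are at most $\|\mathbb E[V_1\mid\alpha]\|_2$ and $\|\mathbb E[V_1\mid\beta]\|_2$, respectively. The two conditional expectations are independent and centered, so Bessel's inequality gives (1). Similar decompositions underlie the covariance tests of [24]. □

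#### 3.4.2. Graphical lemmas

For MAGs of $\mathcal P$, write $\mathcal M\le\mathcal M^+$ if every directed edge of $\mathcal M$ is in $\mathcal M^+$. Write $\mathrm{An}^+$ and $\mathrm{Pa}^+$ for ancestors and parents in $\mathcal M^+$.

**Lemma 2.** *Let $\mathcal M\le\mathcal M^+$, let $G$ be represented by $\mathcal M$, and let $\mathbf Q$ be ancestral in $\mathcal M^+$. Two vertices are joined by a collider path in $G[\mathbf Q]$ if and only if they are in $\mathcal M^+[\mathbf Q]$. In particular, if a collider walk of $G$ joins $a$ and $b$ inside $\mathrm{An}^+(\{a,b\})$, then $a$ and $b$ are adjacent in $\mathcal P$.*

**Proof.** The set $\mathbf Q$ is ancestral in both graphs, and the graphs have the same separations. Apply Fact 1. □

The next construction refines the loyal equivalent graphs of Zhang and Spirtes [25].

**Lemma 3.** *Let $\mathcal M$ be a MAG of $\mathcal P$. Divide $\mathbf V$ into ordered blocks so that no directed edge of $\mathcal M$ points to an earlier block. One can find in polynomial time MAGs $\mathcal M\le\mathcal M^*\le\mathcal H$ of $\mathcal P$ such that:*

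1. *the bi-directed edges of $\mathcal H$ are those of $\mathcal P$;*
2. *no directed edge of $\mathcal M^*$ points to an earlier block;*
3. *every bi-directed edge of $\mathcal M^*$ is bi-directed in $\mathcal P$, or is an edge $v\circ\!\!\to w$ of $\mathcal P$ with $v$ in a later block than $w$.*

**Proof.** Take a topological order of $\mathcal M$ that respects the blocks. Obtain $\mathcal H$ from $\mathcal P$ by orienting $\circ\!\!\to$ as $\to$, and $\circ\!\!-\!\!\circ$ along this order.

Two earlier $\circ\!\!-\!\!\circ$ neighbours of $v$ both have edges into $v$ in $\mathcal M$, so they are adjacent. By Fact 3(a), their edge is $\circ\!\!-\!\!\circ$. So $\mathcal H$ is a MAG of $\mathcal P$ by Fact 3(b), and $\mathcal M\le\mathcal H$.

Obtain $\mathcal M^*$ by making bi-directed each edge $v\to w$ of $\mathcal H$ that points to an earlier block. Such an edge is bi-directed in $\mathcal M$, and is $v\circ\!\!\to w$ in $\mathcal P$. In $\mathcal M^*$, the block order excludes a directed path from $v$ to $w$. Acyclicity of $\mathcal H$ excludes one from $w$ to $v$. So $\mathcal M^*$ is ancestral.

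Let $a,b$ be non-adjacent, and let $\mathbf Q$ be their ancestors in $\mathcal H$. By Lemma 2, no collider path joins them in $\mathcal M[\mathbf Q]$. The same holds in $\mathcal M^*[\mathbf Q]$, whose arrowheads all occur in $\mathcal M$. So $\mathbf Q\setminus\{a,b\}$ separates them in both graphs. Hence $\mathcal M^*$ is maximal and, by Fact 2, equivalent to $\mathcal M$. □

For an adjustable $\mathcal M$ with its four blocks, $\mathcal M^*$ has the same blocks and no new bi-directed edges. So it is normal and has the same effect. A normal MAG has two further properties.

- **(N1)** On a bi-directed edge, an arrowhead at a vertex of $\mathbf N$ is in $\mathcal P$. So is an arrowhead at a vertex of $\mathrm{An}(Y)$ when the other end is in $\mathbf R$.
- **(N2)** If $v\to s\leftrightarrow u$ with $s\in\mathbf N$, then the arrowhead of $v\to s$ is in $\mathcal P$, or $v\leftrightarrow u$.

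The first is immediate. For the second, a circle at $s$ gives $u*\!\!\to v$ by (N1) and Fact 3(a), and $u\to v$ would violate ancestrality.

**Lemma 4.** *Let $\mathcal M$ be adjustable, and let $X\to c$ be invisible, with $c\in\mathbf K$.*

1. *Every vertex with an edge into $\Delta$ has an edge into $c$. Every $s\in\Delta$ has an invisible edge $s\to c$.*
2. *If $r\leftrightarrow s$ with $r\in\mathbf R$ and $s\in\Delta$, then $r\leftrightarrow c$. The DAG $G_0$ obtained by adding to $\mathcal M$ a source with children $r,s,c$ is represented by $\mathcal M$.*

**Proof.** (1) Suppose a bi-directed path from $X$ to $s$ consists of parents of $c$, and $u*\!\!\to s$. Invisibility makes $u$ adjacent to $c$, and ancestrality gives $u*\!\!\to c$. If $u\in\Delta$, adjustability gives $u\to c$. Induction from $X$ covers all of $\Delta$.

A witness for $s\to c$ would have its interior in $\Delta$, so its first vertex would be adjacent to $c$. Hence there is none.

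(2) We have $r*\!\!\to c$ and $r\notin\mathrm{An}(Y)$, so $r\leftrightarrow c$. The only new edge of $G_0$ is therefore $s\leftrightarrow c$. We argue as in [26].

Suppose an inducing path from $a$ to $b$ uses this edge, passing $s$ first. Walk back from $s$ while the vertices are parents of $c$. By invisibility, each next vertex has an edge into $c$. We stop at $a$ or at a vertex $u\leftrightarrow c$. Jumping from there to $c$ gives an inducing path of $\mathcal M$. So no adjacency is created, and ancestral relations are unchanged. □

**Lemma 5.** *Let $\mathcal M\le\mathcal M^+$. Let $G$ be represented by $\mathcal M$ and contain all its edges. Let $\mathbf T(v)$ be the district of $v$ in $G[\mathrm{An}^+(v)]$. Obtain $G^\sharp$ by making the sources of $\mathbf T(v)$ parents of $v$, for every $v$.*

1. *Every vertex other than $v$ in $\mathbf T(v)\cup\mathrm{Pa}(\mathbf T(v))$ belongs to $\mathrm{Pa}^+(v)$.*
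2. *Suppose each variable is a function of its $\mathcal M^+$-parents and its sources in $G$. Then each $u\in\mathrm{Pa}^+(v)$ can be computed from the parents and sources of $v$ in $G^\sharp$, using only the functions of $\mathrm{An}^+(u)$.*
3. *$G^\sharp$ is represented by $\mathcal M$ and has the same districts as $G$.*

**Proof.** (1) follows from Lemma 2.

For (2), use induction on $u$ in a topological order of $\mathcal M^+$. If $u\to v$ is in $\mathcal M$, then $v$ observes $u$. Otherwise $u\leftrightarrow v$, so $u\in\mathbf T(v)$ and $v$ has the sources of $u$. Each $\mathcal M^+$-parent of $u$ has an edge into $u$ in $G$, so it lies in $\mathrm{Pa}^+(v)$ by (1).

For (3), a new edge $u\leftrightarrow v$ expands to a bi-directed walk of $G$ inside $\mathrm{An}^+(\{u,v\})$. So districts are unchanged, and by Lemma 2 no new adjacency is created. Ancestral relations are unchanged. □

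#### 3.4.3. Forcing a common source

Fix an exposed MAG $\mathcal M$, with $c,r,s$ as in Definition 2 and $G_0$ as in Lemma 4. Call a DAG consistent with $\mathcal P$ *decoupled* if:

- no directed edge joins $r$ with $s$ or with $c$;
- $c$ is not a parent of $s$;
- $s$ and $c$ share no source.

Write $p_0\otimes g$ for the law in which each vertex carries a pair of values, from independent draws of $p_0$ and $g$.

**Lemma 6.** *Let $p_0$ have finite support, and let $\varepsilon>0$. There are $\kappa>0$ and a finitely supported $g$, generated by $G_0$, such that:*

1. *under $g$, all variables are zero with probability at least $1-\varepsilon$;*
2. *no decoupled DAG generates a distribution within $\kappa$ of $p_0\otimes g$.*

The proof uses perfect correlations to locate information in sources, an idea of Fritz [27] also used in [10].

**Proof.** *Step 1: a collider path.* Add $s\to r$ to $\mathcal M$, keeping $s\leftrightarrow r$. This gives a DAG whose separations all hold in $\mathcal M$. If its MAG had no new adjacency, it would be a MAG of $\mathcal P$ by Fact 2. But it contains $s\to r$, contrary to (E2).

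So it has an inducing path $\pi$ between vertices $a,b$ that are not adjacent in $\mathcal M$. Replacing $s\to r$ by $s\leftrightarrow r$ if necessary, we may take $\pi$ to be a collider path of $\mathcal M$.

Let $\mathbf Q=\mathrm{An}(\{a,b\})$ in $\mathcal M$. By maximality, $\pi$ leaves $\mathbf Q$, so the new edge enlarged this set of ancestors. Hence $r\in\mathbf Q$, $s,c\notin\mathbf Q$, and $\pi$ lies in $\mathbf Q\cup\mathrm{An}(s)$. Name the ends so that $b\ne r$. Every DAG consistent with $\mathcal P$ satisfies
$$a\perp b\mid\mathbf Q\setminus\{a,b\}. \tag{2}$$

*Step 2: the distribution.* Fix $0<\eta\le\min(1/2,\varepsilon/d)$. Put an independent Bernoulli($\eta$) bit on each edge of $\pi$. Each vertex $v$ of $\pi$ records a label $\ell_v$, the sum modulo 2 of the bits on its edges. The bit of a bi-directed edge comes from its source. The bit of a directed end edge is the label of its tail.

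Each vertex of $\mathrm{An}(s)\setminus\mathbf Q$ also records the labels of its ancestors in $\pi\setminus\mathbf Q$. These labels travel along directed paths, which cannot enter the ancestral set $\mathbf Q$. So $s$ knows the bit $\sigma=\sum_{v\in\pi\setminus\mathbf Q}\ell_v \bmod 2$. All labels sum to zero, so
$$\ell_b=\sigma+\sum_{v\in(\pi\cap\mathbf Q)\setminus\{b\}}\ell_v\pmod 2. \tag{3}$$

Let the common source of $r,s,c$ be a variable $\rho$. It is $0$ with probability $1-\eta$, and otherwise uniform on $[n]=\{1,\dots,n\}$. The vertices $r$ and $c$ record $\rho$, and $s$ records $\sigma\rho$. Nothing else is recorded. This defines $g$ and proves the first claim.

Put $p=p_0\otimes g$ and $m=2^d|\mathrm{supp}\,p_0|$. Apart from $\rho$, the construction has at most $m$ configurations, whatever the value of $n$.

*Step 3: $r$ can recover $\sigma$.* Suppose a decoupled DAG generates $q$ within $\kappa$ of $p$. Read $\rho$ from $r$ and $\sigma$ from $s$. Let $E$ be the event that the configuration lies in $\mathrm{supp}\,p$ and $\rho\ne0$.

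Fix the sources $U_r$ of $r$, and let its observed parents range over their values in $\mathrm{supp}\,p$. Let $L_r\subseteq[n]$ be the set of nonzero records $\rho$ that result. Define $L_s$ likewise for the record $\sigma\rho$ of $s$. Define $L_c$ likewise, using only configurations with $\sigma=0$.

Since the DAG is decoupled, none of these parent values involves $\rho$. So each $L_v$ is a function of $U_v$ and has at most $m$ elements. On $E$ we have $\rho\in L_r$. We also have $\rho\in L_s$ if $\sigma=1$, and $\rho\in L_c$ if $\sigma=0$.

Let $\alpha$ be the sources shared by $r$ and $s$, and put $\theta=n^{-1/3}$. Define
$$\Lambda=\{y\in[n]:\Pr(y\in L_s\mid\alpha)\ge\theta\},\qquad\hat\sigma=\mathbf 1\{\rho\in\Lambda\}.$$
Then $|\Lambda|\le m/\theta$, and $r$ can compute $\hat\sigma$. Since $\Pr(y\in L_s\mid U_r)=\Pr(y\in L_s\mid\alpha)$,
$$\Pr(E,\sigma=1,\hat\sigma=0)\le\mathbb E\sum_{y\in L_r\setminus\Lambda}\Pr(y\in L_s\mid\alpha)\le m\theta .$$
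The sets $\Lambda$ and $L_c$ are independent, because $s$ and $c$ share no source. By $\min(u,v)\le\sqrt{uv}$ and the Cauchy–Schwarz inequality,
$$\Pr(E,\sigma=0,\hat\sigma=1)\le\kappa+\sum_{y\in[n]}\min\Big\{\frac1n,\ \Pr(y\in\Lambda)\Pr(y\in L_c)\Big\}\le\kappa+\frac m{\sqrt{\theta n}}=\kappa+m\theta .$$

*Step 4: a contradiction.* Let $r$ also output $\hat\sigma$, which its children ignore. The resulting law $\tilde q$ is generated by the same DAG, so it satisfies (2). Let $\tilde p$ be $p$ with $\sigma\mathbf 1\{\rho\ne0\}$ appended to $r$. By Step 3, the distance between $\tilde p$ and $\tilde q$ is at most $t=3\kappa+2m\theta$.

Let $e(\mathbf S)$ be the least probability of error in predicting $\ell_b$ from the values on $\mathbf S$. Under $\tilde q$, (2) gives $e(\mathbf Q\setminus\{a,b\})=e(\mathbf Q\setminus\{b\})$.

Under $\tilde p$, setting all edge bits to 0 or all to 1 gives the same values on $\mathbf Q\setminus\{a,b\}$, but different values of $\ell_b$. So any predictor based on this set errs on a part of $\{\rho\neq0\}$ of probability at least $\eta^{d+1}$. By (3), the values on $\mathbf Q\setminus\{b\}$ allow all errors on this event to be corrected. So the two least errors differ by at least $\eta^{d+1}$.

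Each least error changes by at most $t$ between the two laws. Hence $2t\ge\eta^{d+1}$, which is false for large $n$ and small $\kappa$. □

#### 3.4.4. Proof of Theorem 1

Suppose $\mathcal M$ is exposed, and let $G$ be represented by $\mathcal M$ and have a valid set. By Fact 1, $s$ is in the district of $X$ in $G[\mathrm{An}(Y)]$. By Lemma 1, $c$ is not. Since $\mathcal M$ has $s\leftrightarrow r\leftrightarrow c$ and $s\to c$, the DAG $G$ is decoupled. Lemma 6, with $p_0$ a point mass, shows that statement 1 fails.

If (E1) fails, all directed edges out of $X$ inside $\mathrm{An}(Y)$ are visible. The D-SEP set is then valid in every DAG represented by $\mathcal M$ [12].

Suppose finally that (E2) fails. Let $G$ be represented by $\mathcal M$ and generate $p$. We may add the edges of $\mathcal M$ to $G$, since by Fact 1 this leaves its MAG unchanged. Let $\mathcal M^+\ge\mathcal M$ be the normal MAG from Lemma 3. By (N1) and the failure of (E2), the entire district of $X$ in $\mathcal M^+$ lies in $\mathbf N\cup\{X\}$.

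Let $\Gamma$ be the district of $X$ in $G[\mathbf N\cup\{X\}]$, let $U$ be its sources, and put $\mathbf S=\Gamma\cup\mathrm{Pa}(\Gamma)$. Let $\mathbf B$ be the set of children of $U$ outside $\Gamma$, so that $\mathbf B\subseteq\mathbf K\cup\mathbf R$. For $b\in\mathbf B$, put $\mathcal M_b=\mathcal M$ if $b\in\mathbf K$, and $\mathcal M_b=\mathcal M^+$ otherwise.

We claim that $\Gamma\subseteq\mathrm{An}(b)$, with ancestors taken in $\mathcal M_b$. Otherwise take a topologically last $v\in\Gamma\setminus\mathrm{An}(b)$. Neither $v$ nor $b$ has a child in $\mathrm{An}(\Gamma\cup\{b\})$, and a bi-directed path of $G$ joins them there. By Lemma 2, a collider path of $\mathcal M_b$ joins them there, and it must be bi-directed.

The same argument in $\mathrm{An}(\Gamma)$ joins $v$ to $X$, unless $v=X$. So $b$ is in the district of $X$ in $\mathcal M_b$, and in $\Delta$ if $b\in\mathbf K$. Both cases are impossible, which proves the claim.

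By Lemma 5(1), the vertices of $\mathbf S$ are parents of $b$ in $\mathcal M_b$. Define $G'$ from $G$ as follows, with $\mathbf T$ taken with respect to $\mathcal M^+$.

- Delete the edges from $U$ to $\mathbf B\cap\mathbf K$.
- Give each $b\in\mathbf B\cap\mathbf R$ the sources of $\mathbf T(b)$.
- Add a new source $\xi$ with children $\mathbf B$.

As a mixed graph, $G'$ contains $\mathcal M$, because each lost bi-directed edge joins a vertex of $\mathbf B\cap\mathbf K$ to one of its parents. It is contained in $G^\sharp$, where all of $\mathbf B$ shares the noise of $X$. So $G'$ is represented by $\mathcal M$. The district of $X$ in $G'[\mathrm{An}(Y)]$ is $\Gamma$, so $G'$ has a valid set.

To generate $p$, we resample $U$, as in the face-splitting arguments of [15,9]. Keep the functions of $\mathbf N\cup\{X\}$. Each $b\in\mathbf B$ observes the values on $\mathbf S$, or computes them by Lemma 5(2).

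The event that $\mathbf N\cup\{X\}$ takes given values is the intersection of two events. One concerns $U$ and depends only on the values on $\mathbf S$. The other concerns the remaining sources. Using $\xi$, all of $\mathbf B$ draws one copy $U'$ of $U$ conditioned on the first event, and uses $U'$ in place of $U$.

This replacement preserves the joint law of $U$, the remaining sources and the values on $\mathbf N\cup\{X\}$. Hence $G'$ generates $p$. □

#### 3.4.5. Proof of Theorem 2

Let $\mathcal M$ be normal and exposed. Unless stated otherwise, the blocks and $\Delta$ refer to $\mathcal M$. Choose $c$ topologically last in (E1), and choose $r,s$ as in (E2).

Let $G'$ be consistent with $\mathcal P$, with $\mathbf N$ valid, and let $\mathcal M'$ be its MAG. We show that $G'$ is decoupled. By Lemma 1(3), every path from $X$ to $Y$ that is open given $\mathbf N$ in $\mathcal M'$ is directed.

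*The vertex $c$ remains on a directed path.* Take a shortest directed path $c\to c_2\to\dots\to Y$ in $\mathcal M$. We claim that $\langle X,c,c_2,\dots,Y\rangle$ is open given $\mathbf N$ in $\mathcal M'$, and hence directed. This is clear if $c=Y$.

Otherwise we find a vertex $u$, not adjacent to $c_2$, with $u*\!\!\to c$ in $\mathcal M$. If $X$ is not adjacent to $c_2$, take $u=X$. If it is, then $X\to c_2$ is visible by the choice of $c$, and we take $u$ to be the first vertex of a witness. This vertex has an edge into $\Delta$, so $u\notin\mathbf K$, and $u*\!\!\to c$ by Lemma 4. In either case, $u\in\mathbf N\cup\{X\}$, or $u*\!\!\to c$ is in $\mathcal P$ by (N1).

The path $\langle u,c,c_2,\dots,Y\rangle$ is uncovered and has no collider in $\mathcal M$, so it has none in $\mathcal M'$. Thus only $c$ can be a collider on $\langle X,c,\dots,Y\rangle$. If it is, then $c\to u$ in $\mathcal M'$, which forces $u\in\mathbf N$. The path is then open, as claimed.

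*The vertex $s$ remains in the district of $X$.* Take a path $X=s_0\leftrightarrow\dots\leftrightarrow s_j=s$ in $\Delta$. By (N1), its arrowheads at $s_1,\dots,s_j$ are in $\mathcal M'$.

For $i\ge1$, an arrowhead at $s_i$ on its edge with $c$ would make $\langle X,s_1,\dots,s_i,c,\dots,Y\rangle$ open and non-directed. So $s_i\to c$ in $\mathcal M'$. Since $s_i\in\mathbf N$ and $\mathbf N$ is valid, $s_i$ is not a descendant of $X$ in $\mathcal M'$. Hence the path from $X$ to $s$ is bi-directed in $\mathcal M'$ and consists of ancestors of $Y$.

*The vertex $r$ remains a collider.* By (N1), $r*\!\!\to s$ and $r*\!\!\to c$ are in $\mathcal P$. The non-directed path $\langle X,s_1,\dots,s,r,c,\dots,Y\rangle$ can be blocked only at $r\notin\mathbf N$. So $s\leftrightarrow r\leftrightarrow c$ in $\mathcal M'$.

As in the proof of Theorem 1, $G'$ is therefore decoupled. Lemma 6, with $p_0$ a point mass, gives a distribution generated by $G_0$ with finite sources, and a neighbourhood of it whose members all refute $\tau_{\mathbf N}$. Positive faithful parameters are dense for a DAG with finite state spaces of size at least two [28]. This gives the last claim. □

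#### 3.4.6. Proof of Theorem 3

Let $\mathcal M_1,\mathcal M_2$ be the two MAGs, and use subscripts for their blocks.

*Case 1: (E2) fails in both.* By (N1), $\Delta_i$ is the entire district of $X$ in $\mathcal M_i$. The arrowheads of the bi-directed edges in $\Delta_1$ are in $\mathcal P$ or at $X$, so they occur in $\mathcal M_2$. By symmetry, $\Delta_1=\Delta_2$.

Let $v\to s$ in $\mathcal M_1$, with $s\in\Delta_1$ and $v\notin\Delta_1$. Its arrowhead is at $X$, or is in $\mathcal P$ by (N2). As $v\notin\Delta_2$, we get $v\to s$ in $\mathcal M_2$. By symmetry, the two D-SEP sets coincide.

*Case 2: (E1) fails in one of them, say $\mathcal M_2$.* We show that $\mathbf N_1$ is valid in $\mathcal M_2$. It contains no descendant of $X$ in either graph. So if it is invalid, some path from $X$ to $Y$ that is into $X$ is open given $\mathbf N_1$ in $\mathcal M_2$.

Add a new vertex $F$ and an edge $F\to X$ to both graphs. They remain MAGs, because the last interior vertex of an inducing path from $F$ to $v$ would be an ancestor of $v$ with an arrowhead from $v$. Let $\mathcal A_1,\mathcal A_2$ be their subgraphs induced by $F$ and the $\mathcal M_2$-ancestors of $\mathbf N_1\cup\{Y\}$. These are also MAGs.

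In $\mathcal A_2$, $F$ and $Y$ are connected given $\mathbf N_1\cup\{X\}$. In $\mathcal A_1$ they are not, since an open path would produce an edge from $\mathbf K_1$ into $\Delta_1$. We obtain a contradiction by showing that $\mathcal A_1$ and $\mathcal A_2$ are equivalent.

By Fact 2 and the equality of the marks at $X$, it suffices to consider a path $\langle F,X,q_1,\dots,q_j,v,c\rangle$, with $j\ge0$, that is discriminating for $v$ in both. Since $X\to c$, the vertex $c$ is not an ancestor of $\mathbf N_1$ in $\mathcal M_2$. So $c\in\mathbf K_2$, and $X\to c$ is visible in $\mathcal M_2$.

Take a shortest witness $\langle t,w_1,\dots,w_l,X\rangle$. Its interior lies in $\Delta_2\setminus\{X\}$. By (N1), (N2) and minimality, its arrowheads at the $w_i$ are in $\mathcal P$. So, in both MAGs, all interior positions except that of $v$ are colliders on the walk
$$\langle t,w_1,\dots,w_l,X,q_1,\dots,q_j,v,c\rangle .$$

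Let $\mathbf Z$ separate $t$ and $c$. These colliders are parents of $c$ in $\mathcal M_2$. They all lie in $\mathbf Z$, since the first one outside $\mathbf Z$ would give an open walk to $c$. The displayed walk must therefore be blocked at $v$. So in each MAG, $v$ is a collider exactly when $v\notin\mathbf Z$. This proves the equivalence.

Finally, assign to each irrefutable effect the local structure of one of its normal MAGs. By Theorem 2 that MAG is not exposed, so the assignment is injective. □

## 4. Exact set determination without bi-directed edges

In this section, $\mathcal P$ has no bi-directed edge. Equivalently, its independences are those of a DAG without latent variables [10]. The true DAG may still have any number of latent variables. Let $\mathfrak P$ be the set of distributions on $\mathbb N^{\mathbf V}$ satisfying these independences.

### 4.1. The irrefutable effects

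Call a MAG *split* if $X\in\mathrm{An}(Y)$ and no bi-directed path joins $X$ to $\mathbf K$ anywhere in the graph.

**Theorem 4.** *A possible effect is irrefutable if and only if it is the effect of a split MAG of $\mathcal P$. Algorithm 1 outputs exactly these effects, possibly with repetition, in time $2^k\,\mathrm{poly}(d)$.*

> **Algorithm 1: Irrefutable effects.** For each local structure at $X$:
>
> 1. Compute $\mathbf D=\mathrm{De}(X)$. If $Y\notin\mathbf D$, go to the next structure.
> 2. Let $\mathbf O$ be the set of $v\in\mathbf D\setminus\{X\}$ such that $v*\!\!\to w$ is in $\mathcal P$ for some $w\notin\mathbf D$.
> 3. If no vertex of $\mathbf O$ is a possible ancestor of $Y$ in $\mathcal P[\mathbf D\setminus\{X\}]$, output $\tau_{\mathbf V\setminus\mathbf D}$.

In particular, every irrefutable effect is obtained by adjusting for all non-descendants of $X$ in some MAG.

**Theorem 5.** *There is an open dense subset of $\mathfrak P$ whose members are faithful to $\mathcal P$ and refute every possible effect not output by Algorithm 1.*

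In Example 1, the only output is adjustment for all the $V_i$.

**Remark 1.** The proof shows that, for these PAGs, data never exclude a MAG, an edge mark, or a possible null effect. What they exclude is the absence of confounding on an invisible edge. Theorem 5 uses rare values in unbounded state spaces. It makes no claim of genericity for a fixed finite state space or for Gaussian distributions.

### 4.2. Proof

By Lemma 3, every MAG $\mathcal M$ of $\mathcal P$ satisfies $\mathcal M\le\mathcal H$ for some MAG $\mathcal H$ without bi-directed edges. Below, $\mathrm{An}$ and $\mathrm{De}$ refer to $\mathcal M$.

**Lemma 7.** *If $v\in\mathrm{De}(X)$, $w\notin\mathrm{De}(X)$ and $v\to w$ is in $\mathcal H$, then $u\leftrightarrow w$ is in $\mathcal M$ for all $u\in\mathrm{De}(X)\cap\mathrm{An}(v)$.*

**Proof.** The edge between $v$ and $w$ must be bi-directed in $\mathcal M$. If $u\to v$, then $u$ is adjacent to $w$, since otherwise $\mathcal M$ would have an unshielded collider that $\mathcal H$ lacks. By acyclicity, $u\to w$ is in $\mathcal H$. Continue by induction. □

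#### 4.2.1. Proof of Theorem 4

*The effect of a split MAG is irrefutable.* Every $p\in\mathfrak P$ is generated by $\mathcal H$. Apply Lemma 5 with $G=\mathcal M$ and $\mathcal M^+=\mathcal H$. Then $G^\sharp$ generates $p$, is represented by $\mathcal M$, and has the districts of $\mathcal M$. If $\mathcal M$ is split, $\mathbf N$ is valid in $G^\sharp$ by Lemma 1.

*A normal MAG that is not split is exposed.* Take a bi-directed path from $X$ to some $v\in\mathbf K$. By adjustability it leaves $\mathrm{An}(Y)$, so (E2) holds by (N1).

Let $z$ be its last vertex in a topological order of $\mathcal H$. Move away from $z$ along the path. Each vertex reached is joined to $z$ by a collider path whose interior, by induction, consists of $\mathcal H$-parents of $z$. By Lemma 2, it is itself an $\mathcal H$-parent of $z$.

By normality, $z$ lies in an earlier block than its neighbours on the path, so $z\notin\mathbf R$. Also $z\ne X$, because $X$ is an ancestor of $v$. If $z\in\mathbf N$, Lemma 7 gives $X\leftrightarrow z\leftrightarrow v$, contrary to adjustability. So $z\in\mathbf K$ and $X\to z$.

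A witness for this edge, followed by the bi-directed path from $X$ to $z$, would contradict Lemma 2. Hence (E1) holds. Together with Theorem 2, this proves the first statement.

*Algorithm 1 outputs the effect of every split MAG.* Let $\mathcal M$ be split. Suppose some $v\in\mathbf O$ has a possibly directed path to $Y$ in $\mathbf D\setminus\{X\}$. By Fact 3(c) we may take it uncovered, so it has no collider in $\mathcal M$.

It therefore contains a common ancestor of $v$ and $Y$, or a bi-directed edge between an ancestor of $v$ and an ancestor of $Y$. By Lemma 7, all of $\mathbf D\cap\mathrm{An}(v)$ lies in the district of $X$. So this district meets $\mathbf K$, a contradiction. The test in line 3 thus succeeds.

The set $\mathbf V\setminus\mathbf D$ is valid in $\mathcal M$. Indeed, an open non-directed path would start with an arrowhead at $X$, and would be bi-directed up to its first vertex in $\mathbf D\setminus\{X\}$. That vertex is not an ancestor of $X$ or of $\mathbf V\setminus\mathbf D$. It would thus be an ancestor of $Y$ and lie in $\mathbf K$, which is impossible.

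*Every output is the effect of a split MAG.* Suppose a local structure passes the test. Take a MAG with this structure, and apply Lemma 3 with the blocks $\mathbf V\setminus\mathbf D$ and $\mathbf D$. In $\mathcal M^*$, the descendants of $X$ still form $\mathbf D$, and every vertex of $\mathbf D\setminus\{X\}$ on a bi-directed edge belongs to $\mathbf O$. By the test, no such vertex is an ancestor of $Y$. So $\mathcal M^*$ is split, and its effect is $\tau_{\mathbf V\setminus\mathbf D}$.

There are at most $2^k$ assignments of marks at $X$, and each takes polynomial time. □

#### 4.2.2. Proof of Theorem 5

Fix a possible effect that is not output. By Section 4.2.1, it has an exposed normal MAG. By Section 3.4.5, every DAG supporting it is decoupled for suitable $c,r,s$.

Finitely supported distributions are dense in $\mathfrak P$, as one sees by truncating the conditional distributions of $\mathcal H$. Given such a $p_0$ and $\varepsilon>0$, take $g$ from Lemma 6. Both factors satisfy the independences of $\mathcal P$, so $p_0\otimes g$ does too.

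Encode the finitely many pairs at each vertex injectively in $\mathbb N$, with $(x,0)\mapsto x$. The result is within $\varepsilon$ of $p_0$, and has a neighbourhood whose members all refute the effect. So the refuting distributions contain an open dense subset of $\mathfrak P$.

Faithful distributions form an open subset of $\mathfrak P$, which is dense by [28]. There are finitely many possible effects, and a finite intersection of open dense sets is open and dense. □

## 5. Conclusion

The set of possible effects determined in [1] is exact with respect to conditional independences, but the full distribution can shrink it exponentially. The effects that survive every distribution are again indexed by local structures at $X$, as they are without latent variables.

Two limits should be noted. First, for PAGs with bi-directed edges, our criterion is exact within each MAG, but across the class we prove only a sufficient condition for refutability. Second, refuting an effect excludes every DAG in which its adjustment is valid. It does not exclude a numerical coincidence between that formula and the true effect.
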